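# Sharp Minimax Rates for Multi-Manifold Spectral Estimation without an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately eigenpairs of the tensorized, density-weighted Laplace–Beltrami operator can be estimated from $n$ unlabeled points on an unknown union of intersecting manifolds of dimension at most $d$. For $C^s$ densities, Chen and Li (2026) obtained the rate $n^{-s/(2s+d)}$ when the manifolds and labels are given, and $n^{-1/(2.5d-1)}$, up to logarithms, when they are not. For manifolds with bounded $C^k$ geometry, $k\ge2$ and $d\ge2$, we prove that the minimax $H^1$ rate without an oracle is
$$n^{-s/(2s+d)}+n^{-k/d},$$
with no logarithmic factor. The oracle rate is therefore attained whenever $k\ge s$ or $d\le2k$. The number and dimensions of the components are unknown, eigenvalues may be repeated, and components may be tangent to any order $q<k$. At order $q\ge k$, no estimator is uniformly consistent. If a single function must approximate the eigenfunction on all components, unknown membership has a cost: for $d\ge3$, the minimax $L^2$ rate is $n^{-(s+1)/(2s+d)}+n^{-k/(2qd)}$.

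## 1. Introduction

In multi-manifold clustering (MMC), data lie on a union of low-dimensional manifolds, and one wants to know which manifold produced each point. The manifolds may cross, so proximity does not reveal membership. Spectral approaches aim at the tensorized Laplace–Beltrami operator, which acts on each component separately. Its kernel records the partition, and its higher eigenfunctions describe the individual components.

Guarantees for intersecting components have been obtained through local linear or polynomial fits (Arias-Castro et al., 2011), local PCA (Arias-Castro et al., 2017) and simplex paths (Chen et al., 2025). Aamari and Berenfeld (2024) reconstruct components of distinct dimensions at optimal rates. Bungert and Slepčev (2025) identify the limits of standard graph Laplacians on intersecting manifolds. García Trillos et al. (2023) proved that an angle-constrained graph Laplacian converges to the tensorized operator, with eigenvalue rate $n^{-1/(3d-1)}$.

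The closest work is Chen and Li (2026). They improve this rate to $n^{-1/(2.5d-1)}$, up to logarithms, for both eigenvalues and eigenfunctions. They also show that $n^{-s/(2s+d)}$ is the minimax $H^1$ rate when an oracle supplies the manifolds and labels, and they give the $L^2$ lower bound $n^{-(s+1)/(2s+d)}$. They ask whether the gap between the oracle and graph rates is a statistical cost of unknown membership, and whether the minimax theory extends to eigenspaces carried by several components.

More is known for one manifold. García Trillos et al. (2025) show that graph Laplacians nearly attain the minimax rate $n^{-2/(d+4)}$ for $s=2$, and Divol (2026) removes the logarithmic factors. Chaubet and Divol (2025) find separate eigenvalue and $L^2$ rates on a known manifold, and propose working on an estimated manifold otherwise.

Our first contribution is a pair of lower bounds containing two terms absent from the oracle rates (Theorem 1). The term $n^{-k/d}$ comes from the unknown geometry. The term $n^{-k/(2qd)}$ comes from points near an intersection whose membership cannot be decided.

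Our second and main contribution is an estimator that matches both bounds from unlabeled data (Theorem 2). It needs no angle condition at the intersections and no simplicity of the eigenvalue. In the $H^1$ problem, the labels therefore have no effect on the minimax rate.

Our third contribution shows that the permitted order of tangency cannot be increased (Theorem 3).

These results concern statistical accuracy. Our estimator contains a finite exhaustive search, and we claim neither computational efficiency nor a better rate for the angle-constrained graph itself.

Several ingredients come from earlier work. The scale $(\log n/n)^{k/d}$ for estimating one manifold is due to Aamari and Levrard (2019), and Aamari et al. (2023) show that the metric can be recovered equally well. Estimating a distribution together with its unknown support is studied by Divol (2022) and Tang and Yang (2023). Our density estimator combines spectral smoothing (Cleanthous et al., 2020) with the extrapolation iteration of Papoulis (1975). Controlling $L^2$ eigenfunction errors by $H^{-1}$ density errors follows Chaubet and Divol (2025). The density family in our lower bound follows García Trillos et al. (2025) and Chen and Li (2026).

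### 1.1 Notation and Assumptions

Fix integers $D>d\ge1$, $k,s\ge2$ and $q,N_0\ge1$, and constants $\tau,\kappa,\gamma\in(0,1]$ and $L\ge1$. Balls $B(x,r)$ are Euclidean, and $g$ denotes the induced metric of a submanifold.

**Assumption 1 (Manifold geometry).** There are $N\le N_0$ components $M_1,\dots,M_N$, each in the following class $\mathbf G$. A member of $\mathbf G$ is a smooth, closed, connected submanifold $M\subset B(0,L)\subset\mathbb R^D$ of dimension between $1$ and $d$. For every $x\in M$ there is a smooth map $\varphi_x:\{u\in T_xM:|u|<\tau\}\to T_xM^\perp$ with
$$\varphi_x(0)=0,\qquad D\varphi_x(0)=0,\qquad \|D^a\varphi_x\|_\infty\le L\quad(2\le a\le k),$$
such that the image of $\psi_x(u):=x+u+\varphi_x(u)$ lies in $M$ and contains $M\cap B(x,\tau)$.

For $k=2$, the chart condition amounts to a lower bound on the reach. These bounds are extrinsic, whereas the geometric assumption of Chen and Li (2026) lists intrinsic ones. Any fixed smooth configuration satisfies them for every $k$, with suitable constants.

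**Assumption 2 (Contact of order at most $q$).** For all $i\ne j$, $x\in M_j$ and $0<r\le\tau$,
$$\sup_{y\in M_j\cap B(x,r)}\operatorname{dist}(y,M_i)\ge\kappa r^q .$$

By compactness, this holds with $q=1$ and some $\kappa$ if $T_xM_j\not\subset T_xM_i$ at all common points. In particular, it holds under the angle condition of Chen and Li (2026). Larger $q$ allows tangencies such as that between the graphs of $0$ and $u_1^q$. The intersections need not be manifolds.

The sample consists of $n$ independent points from $\mu=\sum_jw_j\rho_j\,d\mathrm{vol}_{M_j}$, with weights $w_j$ and probability densities $\rho_j$. Put $p_j:=w_j\rho_j$.

**Assumption 3 (Density class).** We have $L^{-1}\le p_j\le L$ and $\|\nabla_g^ap_j\|_\infty\le L$ for $1\le a\le s$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. Functions are tuples $f=(f_1,\dots,f_N)$ on the disjoint union of the $M_j$. The tensorized operator is
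$$(\Delta_{\mathcal M}f)_j:=-\frac{w_j}{\rho_j}\operatorname{div}_g(\rho_j^2\nabla f_j)=-\frac1{p_j}\operatorname{div}_g(p_j^2\nabla f_j),$$
with eigenvalues $0=\lambda_1=\dots=\lambda_N<\lambda_{N+1}\le\cdots$. We write $\Delta_g\ge0$ for the unweighted Laplacian.

Fix an index $\ell$. Let $E_\ell$ be the span of the eigenfunctions with eigenvalues in $(\lambda_\ell-\gamma,\lambda_\ell+\gamma)$. If the eigengap at $\lambda_\ell$ is at least $\gamma$, this is the eigenspace of $\lambda_\ell$, whatever its multiplicity. In the two losses below, $f$ ranges over the elements of $E_\ell$ with $\|f\|_{L^2(\mu)}=1$.

A *componentwise estimator* returns $\hat\lambda$ and Borel functions $F_1,\dots,F_{\hat N}$ on $\mathbb R^D$. Its loss is $1$ if $\hat N\ne N$, and otherwise
$$\mathcal L_1:=1\wedge\Big[|\hat\lambda-\lambda_\ell|+\min_{\sigma,f}\Big(\sum_j\|F_{\sigma(j)}-f_j\|_{H^1(M_j)}^2\Big)^{1/2}\Big],$$
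where $\sigma$ ranges over permutations. This is the loss of the oracle problem, taken up to relabeling and truncated at $1$. Our upper bounds use the truncation only on an event of probability $O(n^{-2})$.

A *single-function estimator* returns $\hat\lambda$ and one Borel function $F$, as is needed to embed a new unlabeled point. Its loss is
$$\mathcal L_0:=1\wedge\Big[|\hat\lambda-\lambda_\ell|+\min_f\Big(\sum_j\|F-f_j\|_{L^2(M_j)}^2\Big)^{1/2}\Big].$$

Constants $c,C>0$ depend only on the fixed parameters and on $\ell$. Unless stated otherwise, $n$ is large in terms of these.

### 1.2 Main Results

We begin with the lower bounds.

**Theorem 1 (Minimax lower bounds).** *Let $d\ge2$, $q<k$, $N_0\ge2$ and $\ell\ge3$. Let $\tau,\kappa,\gamma,L^{-1}$ be sufficiently small in terms of $d,k,s,q,\ell$. Then*
$$\inf\,\sup_{\mathcal P}\mathbb E\mathcal L_1\ge c\big(n^{-\frac s{2s+d}}+n^{-\frac kd}\big),\qquad \inf\,\sup_{\mathcal P}(\mathbb E\mathcal L_0^2)^{1/2}\ge c\big(n^{-\frac{s+1}{2s+d}}+n^{-\frac k{2qd}}\big),$$
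*where the infima are over all estimators. Both bounds remain true if the labels of the sample are observed, $N=2$, and $\lambda_\ell$ is simple with eigengap at least $\gamma$.*

Both rates are attained without labels.

**Theorem 2 (Manifold-agnostic upper bounds).** *Let $q<k$ and $\ell\ge1$. There are estimators, depending only on the unlabeled sample, on $\ell$ and on the parameters of $\mathcal P$, such that*
$$\sup_{\mathcal P}(\mathbb E\mathcal L_1^2)^{1/2}\le C\big(n^{-\frac s{2s+d}}+n^{-\frac kd}\big)$$
*for every $d\ge1$, and*
$$\sup_{\mathcal P}(\mathbb E\mathcal L_0^2)^{1/2}\le C\big(n^{-\frac{s+1}{2s+d}}+n^{-\frac k{2qd}}\big)$$
*for every $d\ge3$.*

Thus the oracle $H^1$ rate is attainable exactly when $k\ge sd/(2s+d)$. For $s=2$, a reach bound suffices, and the manifold-agnostic exponent improves from $2/(5d-2)$ to the optimal $2/(d+4)$. For smooth geometry and densities, the exponent can be taken arbitrarily close to $1/2$.

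The condition $q<k$ is necessary.

**Theorem 3 (Critical order of contact).** *Let $q\ge k$ and $N_0\ge2$, and let $\tau,\kappa,L^{-1}$ be sufficiently small. With unlabeled data,*
$$\inf_{\hat\lambda}\sup_{\mathcal P}\mathbb E\big[1\wedge|\hat\lambda-\lambda_3|\big]\ge c\qquad\text{for every }n.$$
*With labeled data, the bound on $\mathcal L_1$ in Theorem 2 holds even without Assumption 2.*

Section 2 proves Theorems 1 and 3. Section 3 constructs the estimator and proves Theorem 2, and Section 4 lists open problems. Standard facts, labeled (A1)–(A7), are stated in Appendix A. Appendix B proves the perturbation bound, Proposition 12, used for both the lower and upper bounds.

## 2. Minimax Lower Bounds

When the manifold varies, one ambient function can agree with several different eigenfunctions on their respective supports. We must therefore separate the eigenfunctions on a set that all the supports share. We do so by showing that a bump in the manifold changes the gradient of the eigenfunction *outside* the bump.

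### 2.1 Distribution Construction

Let $\Sigma\subset\mathbb R^{d+1}$ be the spheroid $x_1^2+\varsigma^{-2}(x_2^2+\dots+x_{d+1}^2)=1$, with outer normal $\mathbf n$. Its first $\ell$ Laplace eigenvalues stay bounded as $\varsigma\to0$, as one sees from test functions of $x_1$ with disjoint supports in $(-\frac12,\frac12)$. By separation of variables, the modes that are not rotation invariant have eigenvalues at least $(d-1)\varsigma^{-2}$. An invariant eigenfunction solves an ordinary differential equation whose solutions regular at a pole form a line. We can thus fix $\varsigma<1$ so that the first $\ell$ eigenvalues are simple, with eigenfunctions depending only on $x_1$.

Let $f$ be the $(\ell-1)$-th eigenfunction. Choose $x^0$ with $f(x^0)\ne0$ and $\nabla f(x^0)\ne0$; this point is not a pole. For a small fixed $\alpha_0$, set $v(x):=\alpha_0(x_1-x_1^0)^q$. For smooth $u$ with $\|u\|_{C^k}\le\alpha_0$, define
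$$M_1^u:=\{x+u(x)\mathbf n(x):x\in\Sigma\},\qquad M_2^u:=\{x+(u+v)(x)\mathbf n(x):x\in\Sigma\}.$$
The point of either sheet above $x$ is at distance comparable to $|v(x)|$ from the other sheet. Every ball of small radius $r$ in $\Sigma$ contains a point with $|x_1-x_1^0|\ge cr$. Hence Assumptions 1 and 2 hold with constants independent of $u$.

With uniform densities, $\Delta_{\mathcal M}$ equals $(w_j/\operatorname{vol}M_j)\Delta_g$ on $M_j$. Fix $w_1$ so small that $\lambda_3,\dots,\lambda_{\ell+1}$ all come from the first component. For $u=0$, the eigenvalue $\lambda_\ell$ is then simple, with eigenfunction $(f,0)$ after normalization.

Choose coordinates $y$ centered at $x^0$ in which $g(0)=I$ and $y_1$ is proportional to $x_1-x_1^0$. Let $y^1,\dots,y^K$ be the points of $6r\mathbb Z^d\cap B(0,\varrho)$, and put $\eta:=Kr^d\asymp\varrho^d$. Fix $\phi\in C_c^\infty(B(0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,\frac12)$. For $\omega\in[0,1]^K$, let
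$$u_\omega(y):=\beta\sum_a\omega_a\,\phi\big((y-y^a)/r\big).$$
We use two families of models $\mu_\omega$.

- **Density family.** Take $r=n^{-1/(2s+d)}$ and $\beta=\alpha r^s$. The manifolds are $M_1^0$ and $M_2^0$, with $\rho_1\propto1+u_\omega$ and $\rho_2$ uniform.
- **Geometric family.** Take $r=\alpha n^{-1/d}$ and $\beta=\alpha r^k$. The manifolds are $M_1^{u_\omega}$ and $M_2^{u_\omega}$, with uniform densities.

We choose $\varrho$ small, then $\alpha$ small, then $n$ large. Both families lie in $\mathcal P$.

Pull the first component back to $\Sigma$. In the geometric family, its metric is
$$g_\omega=g\big((I+u_\omega W)\cdot,(I+u_\omega W)\cdot\big)+du_\omega\otimes du_\omega,\qquad W:=d\mathbf n,\tag{1}$$
and $|du_\omega|^2\le C\beta^2/r^2\le C\alpha\beta$. Apply Proposition 12 to the first component alone. In both families, $\lambda_\ell$ remains simple with a fixed gap, and its eigenfunction $(f_\omega,0)$ satisfies
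$$|\lambda_\ell(\mu_\omega)-\lambda_\ell(\mu_{\mathbf 0})|+\|f_\omega-f\|_{H^1(\Sigma)}\le C\beta\eta^{1/2},\tag{2}$$
with $C$ independent of $\varrho$ and $\alpha$. The coefficients of the eigenvalue equation are uniformly Lipschitz, so the $f_\omega$ are bounded in $C^{1,1/2}$ by (A3). Together with (2), this gives
$$\sup_\omega\|f_\omega-f\|_{C^1}\to0.\tag{3}$$
In particular, $|f_\omega|\ge2c_0$ on $B(0,2\varrho)$ for some $c_0>0$.

### 2.2 Verification of Fano Conditions

Let $\Omega:=\bigcup_a\{r<|y-y^a|<3r\}$. This set belongs to the first component in every model, and its metric does not depend on $\omega$.

**Lemma 4 (Separation outside the bumps).** *In either family, if $\omega,\omega'\in\{0,1\}^K$ differ in at least $K/8$ places, then for both signs*
$$\|f_\omega\pm f_{\omega'}\|_{H^1(\Omega)}\ge c\beta,\qquad\|f_\omega\pm f_{\omega'}\|_{L^2(\Omega)}\ge c\beta r.$$

*Proof.* The plus sign follows from (3). Put $e:=f_\omega-f_{\omega'}$ and $\iota:=\varrho+\alpha+o(1)$. In coordinates, the eigenvalue equation is
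$$\int A_\omega\nabla f_\omega\cdot\nabla\Theta\,dy=\int m_\omega f_\omega\Theta\,dy\qquad(\Theta\in C_c^\infty).\tag{4}$$
Here $A_\omega=(1+u_\omega)^2\sqrt{\det g}\,g^{-1}$ in the density family, and $A_\omega=\sqrt{\det g_\omega}\,g_\omega^{-1}$ in the geometric family. The bounded function $m_\omega$ absorbs the eigenvalue and the normalizing constants, and $|m_\omega-m_{\omega'}|\le C\beta$.

We have $A_\omega=I+O(\iota)$. The difference $A_\omega-A_{\omega'}$ is supported on the balls $B(y^a,r)$ with $\omega_a\ne\omega'_a$, where
$$A_\omega-A_{\omega'}=(u_\omega-u_{\omega'})\Lambda+O(\iota\beta).$$
In the density family, $\Lambda=2I$. In the geometric family, (1) gives $\Lambda=(\operatorname{tr}W)I-2W$, evaluated at $x^0$.

The vector $\xi:=\Lambda\nabla f(x^0)$ is nonzero in both cases. Indeed, let $\kappa_1$ and $\kappa_2$ be the principal curvatures along the meridian and the parallels. Away from the poles, $0<\kappa_1<\kappa_2$. Since $\nabla f$ points along the meridian, the second $\Lambda$ multiplies it by $(d-1)\kappa_2-\kappa_1>0$.

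Take $\chi\in C_c^\infty(B(0,3))$ equal to $1$ on $B(0,2)$, and set
$$\Theta(y):=\sum_a(\omega_a-\omega'_a)\,\chi\big((y-y^a)/r\big)\,\xi\cdot(y-y^a).$$
Then $\|\nabla^i\Theta\|_2\le Cr^{1-i}\eta^{1/2}$ for $i=0,1,2$. Subtracting the two equations (4) and using (2),
$$\int A_\omega\nabla e\cdot\nabla\Theta+\int(A_\omega-A_{\omega'})\nabla f_{\omega'}\cdot\nabla\Theta=O(\beta r).$$
By (3), the second integral is at least $\beta\eta\big(\frac18|\xi|^2\int\phi-C\iota\big)$. By (2), replacing $A_\omega$ by $I$ in the first costs at most $C\iota\beta\eta$. For small $\iota$, integration by parts therefore yields
$$\Big|\int e\sum_i\partial_i^2\Theta\,dy\Big|\ge c\beta\eta.$$

The function $\Theta$ is affine on each $B(y^a,2r)$, so $\sum_i\partial_i^2\Theta$ is supported in $\Omega$. Cauchy–Schwarz gives $\|e\|_{L^2(\Omega)}\ge c\beta r\eta^{1/2}$. Moreover, $\sum_i\partial_i^2\Theta$ has mean zero on each annulus. The same bound thus holds after subtracting from $e$ its mean on each annulus. The annuli are connected because $d\ge2$, and the Poincaré inequality gives $\|\nabla e\|_{L^2(\Omega)}\ge c\beta\eta^{1/2}$. ∎

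From now on, regard $\mu_\omega$ as the law of a point together with its label.

**Lemma 5 (KL divergence).** *In either family, there is a law $Q$ with $n\operatorname{KL}(\mu_\omega\|Q)\le C\alpha^2r^{-d}$ for all $\omega\in\{0,1\}^K$.*

*Proof.* In the density family, take $Q=\mu_{\mathbf 0}$. The $\chi^2$ bound gives $n\operatorname{KL}\le Cn\beta^2=C\alpha^2r^{-d}$.

In the geometric family, take $Q=(\mu_{\mathbf 0}+\mu_{\mathbf 1})/2$. Above each ball $B(y^a,r)$, and outside all of them, the sheets of $\mu_\omega$ coincide with those of $\mu_{\mathbf 0}$ or $\mu_{\mathbf 1}$. The densities agree up to a factor $1+o(1)$. Hence $\mu_\omega\le3Q$, and $n\operatorname{KL}\le n\log3=\alpha^dr^{-d}\log3$. ∎

### 2.3 Proof of Theorem 1

**The Fano terms.** Draw $\omega$ uniformly from the code in (A7). By Lemma 5 and (A7), for small $\alpha$ no test identifies $\omega$ with probability above $1/4$.

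Given a componentwise estimator with $\hat N=2$, find for each of $F_1,F_2$ the codeword whose $\pm f_\omega$ is nearest in $H^1(\Omega)$. Select one of the two by a fair coin. By Lemma 4, if $\mathcal L_1<c\beta$ for a small enough $c$, one of the two codewords is correct. Hence $\mathbb P(\mathcal L_1<c\beta)\le1/2$. The two families give the two terms of the first bound.

Decoding $F$ in $L^2(\Omega)$ in the density family gives, in the same way, $\mathbb E\mathcal L_0\ge c\beta r\asymp n^{-(s+1)/(2s+d)}$.

**The membership term.** Use the geometric family, with $\omega$ uniform on $[0,1]^K$. There are at least $cr^{1-d}$ indices $a$ with $y_1^a=0$. For each of them, let
$$U_a:=\{x\in\Sigma:|y(x)-y^a|<r/2,\ |v(x)|\le\beta/2\}.$$
Since $\beta^{1/q}=o(r)$, we have $\operatorname{vol}U_a\asymp r^{d-1}\beta^{1/q}$. Define
$$Y_a:=\int_{U_a}\Big[\mathbf 1\{|F(x+\beta\omega_a\mathbf n)|\le c_0\}+\mathbf 1\{|F(x+(\beta\omega_a+v)\mathbf n)|>c_0\}\Big]dx.$$
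Above $U_a$, the eigenfunction has modulus at least $2c_0$ on the first sheet and vanishes on the second. As $\sum_aY_a$ is bounded, it follows that $\mathcal L_0^2\ge c\sum_aY_a$.

For fixed $x\in U_a$, the heights $\beta\omega_a$ and $\beta\omega_a+v(x)$ are uniform on two intervals of length $\beta$. These overlap in length at least $\beta/2$. Thus $\int_0^1Y_a\,d\omega_a\ge\frac12\operatorname{vol}U_a$ for every fixed $F$.

Now fix all coordinates of $\omega$ except $\omega_a$. The resulting laws $\mu_\omega$ dominate a common measure of mass $1-Cr^d$. Their $n$-fold products therefore dominate a common measure of mass at least $1-C\alpha^d\ge1/2$. Integrating the last inequality against this measure gives $\mathbb EY_a\ge\frac14\operatorname{vol}U_a$. Summing over $a$ yields $\mathbb E\mathcal L_0^2\ge c\beta^{1/q}\asymp n^{-k/(qd)}$. ∎

### 2.4 Proof of Theorem 3

For a function $v$ on the unit sphere $\mathbb S^d$, let $\Sigma(v):=\{(1+v(x))x:x\in\mathbb S^d\}$. Put $v_+:=|x_1|^k$ and $v_-:=\operatorname{sgn}(x_1)|x_1|^k$. The two pairs
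$$\{\Sigma(\alpha v_+),\Sigma(-\alpha v_+)\}\qquad\text{and}\qquad\{\Sigma(\alpha v_-),\Sigma(-\alpha v_-)\}$$
have the same union. Give this union its normalized surface measure, so that all $p_j$ equal one constant.

The metric of $\Sigma(\alpha v)$ is $(1+\alpha v)^2g+\alpha^2dv\otimes dv$. Let $Y_0,\dots,Y_d$ be orthonormal spherical harmonics of degree one. By first-order perturbation theory (Kato, 1995, Chapter VII), the first positive Laplace eigenvalue of $\Sigma(\alpha v)$ is $d+\alpha\lambda_{\min}(\Gamma(v))+O(\alpha^2)$ as $\alpha\downarrow0$, where
$$\Gamma(v)_{ab}:=\int_{\mathbb S^d}v\,\big[(d-2)\langle\nabla Y_a,\nabla Y_b\rangle-d^2Y_aY_b\big].$$
By parity, $\Gamma(\pm v_-)=0$. Since $\sum_a|\nabla Y_a|^2=d\sum_aY_a^2$, we have $\operatorname{tr}\Gamma(v_+)=-2d\int v_+\sum_aY_a^2<0$. For a small fixed $\alpha$, the two pairs therefore have different values of $\lambda_3$.

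One of $v_\pm$ is the smooth function $x_1^k$, and the other is $x_1^{k-1}|x_1|$. Replace the latter by $x_1^{k-1}\,t\,\sigma(x_1/t)$, where $\sigma$ is smooth, $\sigma(z)\ge|z|$, and $\sigma(z)=|z|$ for $|z|\ge1$. Again use normalized surface measure.

The new profile is bounded in $C^k$ uniformly in $t\in(0,1]$, and its modulus is at least $|x_1|^k$. Both models thus belong to $\mathcal P$ with $q=k$, and hence with any $q\ge k$. As $t\to0$, the profile converges in $C^1$, so the difference between the two values of $\lambda_3$ stays bounded below. The total variation distance between the unlabeled laws tends to zero. For each $n$, choose $t$ so that this distance is below $1/(2n)$. Le Cam's two-point bound proves the first claim.

If labels are observed, run the first two steps of Section 3.1 on each label separately, with $N_0=1$. Assumption 2 is then vacuous, and the proof in Section 3 never uses that the total mass equals one. This proves the second claim. ∎

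## 3. Spectral Convergence of the Manifold-Agnostic Estimator

We first show that a simplest configuration passing through the data must follow each true component. We then discard a thin region around the estimated intersections and extrapolate the density across it. This step is what makes the $H^1$ rate independent of $q$.

### 3.1 Construction of the Estimator

Split the sample into two halves. At the cost of constants, we let each half have size $n$. Set
$$h:=n^{-1/(2s+d)},\qquad\epsilon:=C_0(\log n/n)^{1/d},\qquad t_n:=C_2\epsilon^k,$$
where $C_0$ and $C_2$ are fixed below. Note that $\epsilon=o(h)$.

**Step 1: geometry.** Call a configuration *admissible* if it satisfies Assumptions 1 and 2. Its *type* is $(N_d,\dots,N_1)$, where $N_m$ counts the components of dimension $m$. For each type, choose finitely many admissible configurations whose unions are $n^{-k/d}$-dense, in Hausdorff distance, among the unions of that type. This is possible because the compact subsets of a ball form a totally bounded space.

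List these configurations by increasing lexicographic order of type. Let $(\hat M_1,\dots,\hat M_{\hat N})$ be the first whose union passes within $n^{-k/d}$ of every point of the first half. It exists, and its type is at most the true type. Write $\pi_j$ for the nearest-point projection onto $\hat M_j$, and $\hat g$ for the metric of $\hat M_j$.

**Step 2: density.** Define the discarded region and the retained empirical measure by
$$Z_j:=\{z\in\hat M_j:\operatorname{dist}(z,\hat M_i)\le2t_n\text{ for some }i\ne j\},$$
$$\nu_j:=\frac1n\sum_X\mathbf 1\{\operatorname{dist}(X,\hat M_j)\le t_n,\ \pi_jX\notin Z_j\}\,\delta_{\pi_jX},$$
where $X$ runs over the second half. On $\hat M_j$, let $\mathsf T:=\exp(-h^2\Delta_{\hat g})$ and $S:=I-(I-\mathsf T)^{s+1}$. Let $\bar p_j$ solve the linear equation
$$\bar p_j=S\big(\nu_j+\mathbf 1_{Z_j}\bar p_j\big).\tag{5}$$
The solution exists and is unique by (9) below. Let $\hat p_j$ be $\bar p_j$ clipped to $[(2L)^{-1},2L]$.

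**Step 3: spectrum.** Let $(\hat\lambda,\hat f)$ be an $\ell$-th normalized eigenpair of the tensorized operator built from the pairs $(\hat M_j,\hat p_j)$. Put $F_j:=\hat f_j\circ\pi_j$ within distance $t_n$ of $\hat M_j$, and $F_j:=0$ elsewhere. Finally, put $F(x):=F_{\hat\jmath(x)}(x)$, where $\hat M_{\hat\jmath(x)}$ is the estimated component nearest to $x$, with ties broken by index.

### 3.2 Recovery of the Components

We use the following local description of distances. Let $M,\Sigma\in\mathbf G$ and $x\in M$, and let $r_0$ be a small fixed radius. There is a map $G$ on $\{u\in T_xM:|u|<r_0\}$ such that
$$\|G\|_{C^k}\le C,\qquad|G(u)|\asymp\operatorname{dist}(\psi_x(u),\Sigma),\qquad|G(u)-P(u)|\le C|u|^k,\tag{6}$$
where $P$ is the Taylor polynomial of $G$ of degree $k-1$.

To construct it, suppose first that $\operatorname{dist}(x,\Sigma)\le4r_0$, and let $z:=\pi_\Sigma x$. Define $\Phi(z+a+b):=b-\varphi_z(a)$ for $a\in T_z\Sigma$ and $b\perp T_z\Sigma$. Near $z$ we have $|\Phi|\asymp\operatorname{dist}(\cdot,\Sigma)$, so $G:=\Phi\circ\psi_x$ works. Otherwise, take for $G$ a constant vector of length $\operatorname{dist}(x,\Sigma)$.

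**Lemma 6 (Contact regions are thin).** *In an admissible configuration with $q<k$, let $i\ne j$, $m=\dim M_j$ and $x\in M_j$. For all $r,t>0$,*
$$\operatorname{vol}\{y\in M_j\cap B(x,r):\operatorname{dist}(y,M_i)\le t\}\le Cr^{m-1}t^{1/q}.$$

*Proof.* Take $G$ from (6) with $\Sigma=M_i$. By Assumption 2, its Taylor polynomial of degree $q$ has supremum at least $cr_1^q-Cr_1^{q+1}$ on $B(0,r_1)$. Fix $r_1$ small. Then there are an order $a\le q$, a unit vector $\mathbf e$ and a coordinate $G_b$ with $|\partial_{\mathbf e}^aG_b(0)|\ge c$. Since $a+1\le k$, half of this bound persists on a ball $B(0,r_2)$ of fixed radius.

Let $r\le r_2$. We may assume that $t$ is small. If $a=0$, the set is empty. Otherwise, by (A5), its preimage in the chart meets each line parallel to $\mathbf e$ in length at most $Ct^{1/a}\le Ct^{1/q}$. Fubini's theorem gives the claim. Larger $r$ are handled by covering $M_j$ with boundedly many balls of radius $r_2$. ∎

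Say that $\Sigma$ *osculates $M$ at $(x,r)$* if
$$\operatorname{dist}(y,\Sigma)\le C_1(r+|y-x|)^k\qquad\text{for all }y\in M,$$
where $C_1$ is fixed by the next lemma. Osculation at $(x',r')$ implies osculation at $(x,r)$ whenever $r\ge r'+|x-x'|$.

**Lemma 7 (Fitting forces osculation).** *For $x\in M_j$ and $n^{-1/d}\le r\le r_0$, there is an event $\mathcal E_j(x,r)$ of probability at least $1-Ce^{-cnr^d}$ on which some $\hat M_i$ osculates $M_j$ at $(x,r)$.*

*Proof.* Consider the first-half points drawn from $M_j$ that fall in $\psi_x(B(0,r))$. Their number $n'$ is binomial with mean at least $cnr^d$. Let $\mathcal E_j(x,r)$ be the event that $n'\ge1$ and that, in the chart, the empirical frequency of every set $\{|P|\le t\}$ is within $1/(2N_0)$ of its conditional probability. Here $t$ is arbitrary and $P$ ranges over $\mathbb R^D$-valued polynomials of degree less than $k$. By (A6), this event fails with probability at most $C\,\mathbb Ee^{-cn'}\le Ce^{-cnr^d}$.

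Some $\hat M_i$ passes within $n^{-k/d}\le r^k$ of at least a fraction $1/N_0$ of these points. At those points, the polynomial in (6) for $\Sigma=\hat M_i$ satisfies $|P|\le Cr^k$. On $\mathcal E_j(x,r)$, this inequality therefore holds on a fixed fraction of the volume of $B(0,r)$. By (A4), the coefficients of $P$ of degree $a$ are at most $Cr^{k-a}$. Hence $|G(u)|\le C(r+|u|)^k$ for $|u|<r_0$. For $|y-x|\ge r_0$, the required bound follows from boundedness of the manifolds. ∎

**Lemma 8 (Osculation gives a near isometry).** *Let $M,\Sigma\in\mathbf G$. Suppose that $\Sigma$ osculates $M$ at $(x,r)$ with $r$ small, and put $z:=\pi_\Sigma x$.*

*(a) Each unit vector $\mathbf e\in T_xM$ is within $Cr^{k-1}$ of $T_z\Sigma$, and $\big||d\pi_\Sigma(x)\mathbf e|^2-1\big|\le Cr^k$. In particular, $\dim\Sigma\ge\dim M$.*

*(b) If the dimensions agree, each point of $\Sigma\cap B(z,r/4)$ is within $Cr^k$ of $M\cap B(x,2r)$.*

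*Proof.* By (6), $|P|\le Cr^k$ on $B(0,r)$, so $|DG(0)|\le Cr^{k-1}$. Since $x-z\perp T_z\Sigma$, the vector $DG(0)\mathbf e$ is the component of $\mathbf e$ normal to $T_z\Sigma$. By (A1),
$$|d\pi_\Sigma(x)\mathbf e|^2=1+O(r^{2k-2})+O(r^k).$$
As $2k-2\ge k$, this proves (a).

For (b), consider the map $u\mapsto\operatorname{Proj}_{T_z\Sigma}(\psi_x(u)-z)$. It sends $0$ to $0$, and on $B(0,r)$ its differential is within $Cr$ of a fixed isometry. Its image therefore contains $B(0,r/4)$. So each point of $\Sigma\cap B(z,r/4)$ has the same tangential coordinate as some $\psi_x(u)$ with $|u|<r$. The distance between the two points is $|G(u)|\le Cr^k$. ∎

When $\pi_j:M_j\to\hat M_j$ is a diffeomorphism, we use it to identify the two manifolds, and we set
$$\mathcal D_j(x):=\operatorname{dist}(x,\hat M_j)+|\hat g-g|_g(x).$$
By Lemma 8, we can fix $C_2$ so that osculation of $M_j$ by $\hat M_j$ at $(x,r)$ implies $\mathcal D_j(x)\le C_2r^k$.

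**Proposition 9 (Component recovery).** *There is an event $\mathcal E$, determined by the first half and of probability at least $1-Cn^{-2}$, on which the following holds. We have $\hat N=N$, and after relabeling each $\pi_j:M_j\to\hat M_j$ is a diffeomorphism with $\mathcal D_j\le t_n$. Moreover,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mathcal D_j\|_2^2\big]\le Cn^{-2k/d},\qquad\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{vol}\{x\in M_j:\hat\jmath(x)\ne j\}\big]\le Cn^{-k/(qd)}.\tag{7}$$

*Proof.* Let $\mathcal E$ be the intersection of the events $\mathcal E_j(x,\epsilon/2)$ over $\epsilon/2$-nets of the $M_j$, each of size $O(\epsilon^{-d})$. It has the stated probability if $C_0$ is large. On $\mathcal E$, the closed sets
$$O_{ji}:=\{x\in M_j:\hat M_i\text{ osculates }M_j\text{ at }(x,\epsilon)\},\qquad i\le\hat N,$$
cover $M_j$. Since $\epsilon^k=o(\epsilon^q)$, Assumption 2 has the following consequence.

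$(*)$ In an admissible configuration, no ball of radius $\epsilon/4$ in one component lies within $C\epsilon^k$ of another component.

*Matching.* We use downward induction on $m$. Suppose that the true and estimated components of dimension greater than $m$ are matched bijectively, with equal dimensions and Hausdorff distances $O(\epsilon^k)$. Let $\dim M_j=m$.

If $\dim\hat M_i<m$, then $O_{ji}$ is empty by Lemma 8(a). If $\dim\hat M_i>m$, it is empty by the induction hypothesis and $(*)$ for the true configuration. The remaining sets $O_{ji}$ are pairwise disjoint. Indeed, if $x\in O_{ji}\cap O_{ji'}$, Lemma 8(b) places $\hat M_i\cap B(\pi_ix,\epsilon/4)$ within $C\epsilon^k$ of $M_j\cap B(x,2\epsilon)$, and hence of $\hat M_{i'}$. This contradicts $(*)$ for the estimated configuration. Since $M_j$ is connected, $O_{ji}=M_j$ for one index $i$.

By Lemma 8(a), $\pi_i:M_j\to\hat M_i$ is a local diffeomorphism. Its image is open and closed, so it is onto. Suppose that two distinct points had the same image. Their chord would be normal to $\hat M_i$ and have length $O(\epsilon^k)$. But such a short chord is nearly tangent to $M_j$, and so nearly tangent to $\hat M_i$. Thus $\pi_i$ is injective.

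By $(*)$, distinct true components receive distinct estimated components. Hence $\hat N_m\ge N_m$. The lexicographic choice gives $\hat N_m\le N_m$, which completes the induction.

*Average distortion.* Relabel so that $\hat M_j$ is matched with $M_j$. Let $n^{-1/d}\le r\le\epsilon$. On $\mathcal E\cap\mathcal E_j(x,r)$, the component supplied by Lemma 7 also osculates at $(x,\epsilon)$, so it is $\hat M_j$. Therefore
$$\mathbb P\big(\mathcal E,\ \mathcal D_j(x)>C_2r^k\big)\le Ce^{-cnr^d}.$$
For $r\ge\epsilon$, the left side is zero. Integrating in $r$ and then in $x$ gives the first bound in (7).

*Misassignment.* Fix $x\in M_j$ and $i\ne j$. Let $x'\in M_i$ be a point nearest to $x$, and put $t:=|x-x'|$. Suppose that $\mathcal E$ holds and $\hat\jmath(x)=i$. Then some $z\in\hat M_i$ satisfies $|z-x|\le\mathcal D_j(x)$. It follows that $t\le2t_n$ and $|z-\pi_ix'|\le4t_n<n^{-1/d}/4$.

If also $\mathcal E_j(x,r)$ and $\mathcal E_i(x',r)$ hold for some $r\in[n^{-1/d},\epsilon]$, then $|z-x|\le C_2r^k$, and $\operatorname{dist}(z,M_i)\le Cr^k$ by Lemma 8(b). Hence $t\le C_3r^k$ for a constant $C_3\ge C_2$. Taking $r=(t/2C_3)^{1/k}\le\epsilon$ gives
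$$\mathbb P\big(\mathcal E,\ \hat\jmath(x)=i\big)\le C\exp\big(-cn\operatorname{dist}(x,M_i)^{d/k}\big).$$
This bound is trivial if that $r$ is below $n^{-1/d}$. Integrating over $x$ with Lemma 6 gives the second bound in (7). ∎

### 3.3 Density Estimation across the Intersections

In this subsection we condition on the first half, assume $\mathcal E$, and drop the index $j$. Let $m$ be the dimension of the component.

The density $p$ has $s$ bounded covariant derivatives for $g$, but possibly not for $\hat g$. The next lemma shows that this costs little, and so allows $s$ to exceed $k$.

**Lemma 10 (Bias in the estimated metric).** $\|(I-\mathsf T)^sp\|_2\le C(h^s+ht_n)$.

*Proof.* Let $R:=(I+h^2\Delta_g)^{-1}$ and $\hat R:=(I+h^2\Delta_{\hat g})^{-1}$. Since $1-e^{-x}\le2x/(1+x)$, it suffices to bound $\|(I-\hat R)^sp\|_2$. Since $x/(1+x)\le\sqrt x$,
$$\|(I-R)^sp\|_2\le h^s\|\Delta_g^{s/2}p\|_2\le Ch^s.$$
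The last step holds because $\Delta_g^{s/2}p$ for even $s$, and $\nabla\Delta_g^{(s-1)/2}p$ for odd $s$, are contractions of $\nabla_g^sp$.

For $v\in H^1$, put $u:=Rv$ and $z:=\hat Rv-u$. Subtract the weak equations for $Rv$ and $\hat Rv$, and test with $z$. As $|\hat g-g|\le t_n$,
$$\|z\|_2^2+h^2\|\nabla z\|_2^2\le Ct_n\big(\|u-v\|_2\|z\|_2+h^2\|\nabla u\|_2\|\nabla z\|_2\big).$$
We have $\|u-v\|_2\le h\|\nabla v\|_2$ and $\|\nabla u\|_2\le\|\nabla v\|_2$. Thus $\|(\hat R-R)v\|_2\le Cht_n\|\nabla v\|_2$. Finally,
$$(I-\hat R)^s-(I-R)^s=\sum_{a=0}^{s-1}(I-\hat R)^a(R-\hat R)(I-R)^{s-1-a}.$$
The operator $I-R$ contracts $\|\nabla\cdot\|_{L^2(g)}$, and $I-\hat R$ contracts $L^2(\hat g)$. Each summand applied to $p$ therefore has norm at most $Cht_n$. ∎

**Proposition 11 (Density error).** *Let $e:=\bar p-p$. With probability and expectation taken over the second half, $\mathbb P(\|e\|_\infty>Ch)\le Cn^{-2}$ and*
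$$\mathbb E\|e\|_2^2\le C\big(h^{2s}+h^2t_n^2+\|\mathcal D\|_2^2\big).$$
*If $d\ge3$, then also*
$$\mathbb E\big[\|e\|_{H^{-1}}^2\mathbf 1_{\{\|e\|_\infty\le Ch\}}\big]\le C\big(h^{2s+2}+h^2t_n^{1/q}+\|\mathcal D\|_2^2\big).$$

*Proof.* The operator $S$ is a fixed linear combination of heat operators at times $h^2,\dots,(s+1)h^2$. By (A2), its kernel satisfies
$$|S(x,y)|\le Ch^{-m}\exp\big(-c\,d_{\hat g}(x,y)^2/h^2\big).\tag{8}$$
So $S$ is bounded on $L^2$ and $L^\infty$. Apply Lemma 6 to the estimated configuration with radii $h,2h,3h,\dots$. This gives
$$\sup_x\int_Z|S(x,y)|\,dy\le Ct_n^{1/q}/h\le C\epsilon/h\to0.$$
By Schur's test,
$$\|S\mathbf 1_Z\|_{L^2\to L^2}\le\tfrac12,\qquad\|S\mathbf 1_Z\|_{L^\infty\to L^\infty}\le\tfrac12.\tag{9}$$

Every point of $M_j$ is within $t_n$ of $\hat M_j$. A point of another component that is within $t_n$ of $\hat M_j$ projects into $Z$, and is discarded. Consequently $\mathbb E\nu$ has density exactly $\mathbf 1_{Z^c}\,pJ$ with respect to $\mathrm{vol}_{\hat g}$, where $J:=d\mathrm{vol}_g/d\mathrm{vol}_{\hat g}=1+O(\mathcal D)$. Equation (5) becomes
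$$e=e_1+e_2+e_3+S\mathbf 1_Ze,\tag{10}$$
where
$$e_1:=S(\nu-\mathbb E\nu),\qquad e_2:=S\big(\mathbf 1_{Z^c}\,p\,(J-1)\big),\qquad e_3:=-(I-\mathsf T)^{s+1}p.$$

*The $L^2$ bound.* By (8), $\mathbb E\|e_1\|_2^2\le C/(nh^d)=Ch^{2s}$ and $\|e_2\|_2\le C\|\mathcal D\|_2$. Lemma 10 bounds $e_3$, and (9) absorbs the last term of (10).

*The uniform bound.* We have $\|e_2\|_\infty\le Ct_n\le Ch$. Since $S1=1$ and $p$ is Lipschitz, $\|e_3\|_\infty\le Ch$.

Write $e_1=\mathsf T^{1/2}\tilde e_1$, where $\tilde e_1$ is defined like $e_1$ with all heat times reduced by $h^2/2$. Its kernel also satisfies (8). For $a\ge2$, Rosenthal's inequality gives
$$\mathbb E\|\tilde e_1\|_a^a\le C_a\big[(nh^d)^{-a/2}+(nh^d)^{1-a}\big]\le C_ah^{sa}.$$
Also $\|\mathsf T^{1/2}\|_{L^a\to L^\infty}\le Ch^{-d/a}$. Hence $\mathbb P(\|e_1\|_\infty>h)\le C_ah^{(s-1)a-d}$, which is at most $Cn^{-2}$ for large $a$. Again (9) completes the bound.

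*The $H^{-1}$ bound.* Changing the metric from $g$ to $\hat g$ costs a constant factor and a term $Ct_n\|e\|_2\le Ch\|e\|_2$. We may therefore work with $\hat g$. Each coefficient of $\nu$ in the eigenbasis of $\Delta_{\hat g}$ has variance at most $C/n$, and $0\le S\le(s+1)\mathsf T$. By (A2),
$$\mathbb E\|e_1\|_{H^{-1}}^2\le\frac Cn\int_0^\infty e^{-t}\operatorname{tr}\exp\big(-(t+2h^2)\Delta_{\hat g}\big)\,dt\le\frac{Ch^{2-d}}n=Ch^{2s+2}.$$
For $e_2$, use its $L^2$ bound. Since $1-e^{-x}\le\sqrt x$, we have $\|e_3\|_{H^{-1}}\le h\|(I-\mathsf T)^sp\|_2$, and Lemma 10 applies. Finally, if $\|e\|_\infty\le Ch$, then Lemma 6 gives $\|S\mathbf 1_Ze\|_2^2\le Ch^2\operatorname{vol}Z\le Ch^2t_n^{1/q}$. ∎

### 3.4 Proof of Theorem 2

Let $\mathcal E'$ be the event that $\mathcal E$ holds and $\|\bar p_j-p_j\|_\infty\le Ch$ for all $j$. Its complement has probability at most $Cn^{-2}$, which is negligible for both squared losses.

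On $\mathcal E'$, the clipping is inactive. Pull $\hat g$, $\hat p$ and $\hat f$ back by the maps $\pi_j$, so that $F_j|_{M_j}=\hat f_j$. Proposition 12 applies with $\|\zeta\|_\infty\le Ch$.

The factor $h$ absorbs every power of $\log n$, so $ht_n\le Cn^{-k/d}$ and $h^2t_n^{1/q}\le Cn^{-k/(qd)}$. Propositions 9 and 11 therefore bound the quantities $\delta_1,\delta_0$ of Proposition 12 as follows:
$$\mathbb E[\mathbf 1_{\mathcal E'}\delta_1^2]\le C\big(h^{2s}+n^{-2k/d}\big),\qquad\mathbb E[\mathbf 1_{\mathcal E'}\delta_0^2]\le C\big(h^{2s+2}+n^{-k/(qd)}\big),$$
the second for $d\ge3$. Since $\mathcal L_1\le C\delta_1$ on $\mathcal E'$, the first claim follows.

By (A3), $\|\hat f\|_\infty\le C$. Also $F=\hat f_j$ at each point of $M_j$ where $\hat\jmath=j$. Hence, on $\mathcal E'$,
$$\mathcal L_0^2\le C\delta_0^2+C\sum_j\operatorname{vol}\{x\in M_j:\hat\jmath(x)\ne j\}.$$
The second claim follows from (7). ∎

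## 4. Conclusion & Future Directions

We have identified the statistical cost of removing the oracle in multi-manifold spectral estimation. In the componentwise $H^1$ loss, the unknown geometry costs $n^{-k/d}$. The missing labels cost nothing when the order of contact is below $k$, and they prevent uniform consistency otherwise. For a single function in $L^2$, the unknown membership of the evaluation point contributes $n^{-k/(2qd)}$.

Several questions are left open here. The main one is whether a polynomial-time method can replace the search in Step 1 at the same rates. Others are adaptation to $k$ and $s$, the rate for the eigenvalue alone, and the exact $L^2$ rate when $d\le2$.

## Appendix A. Auxiliary Geometric and Statistical Tools

All constants below are uniform over $\mathbf G$ and $\mathcal P$. We write $m=\dim M$.

**(A1) Reach.** Assumption 1 gives $\operatorname{dist}(y-x,T_xM)\le C|y-x|^2$ for $x,y\in M$. The reach is therefore bounded below (Federer, 1959, Theorem 4.18). The curvature and total volume are bounded, and $\operatorname{vol}(M\cap B(x,r))\asymp r^m$ for $x\in M$ and $r\le1$. On a tube of fixed width, the projection $\pi_M$ is smooth and
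$$\|d\pi_M(y)-\operatorname{Proj}_{T_{\pi_My}M}\|\le C\operatorname{dist}(y,M).$$

**(A2) Heat kernel.** For $t\le1$, the kernel of $\exp(-t\Delta_g)$ lies between $0$ and $Ct^{-m/2}\exp(-c\,d_g(x,y)^2/t)$ (Li and Yau, 1986). In particular, its trace is at most $C(1+t^{-d/2})$ for all $t>0$.

**(A3) Elliptic estimates.** Disjointly supported test functions give $\lambda_i\le C_i$. The trace bound gives $\lambda_i\to\infty$ uniformly over $\mathcal P$. In the charts $\psi_x$, the coefficients of $\Delta_{\mathcal M}$ in divergence form are uniformly Lipschitz. Hence $\|\phi\|_{H^2}\le C\|(1+\Delta_{\mathcal M})\phi\|_2$. Moreover, the $i$-th normalized eigenfunction is bounded in $W^{2,a}$ for each $a<\infty$, and so in $C^{1,1/2}$. For bounded, measurable, uniformly elliptic coefficients, a normalized eigenfunction with bounded eigenvalue is still bounded in $L^\infty$. See Gilbarg and Trudinger (2001, Theorems 9.11 and 8.17).

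**(A4) Remez inequality** (Brudnyi and Ganzburg, 1973). Suppose that a polynomial of degree less than $k$ is bounded in modulus by $t$ on a fraction $\theta$ of the volume of $B(0,r)\subset\mathbb R^m$. Then it is bounded by $(4m/\theta)^{k-1}t$ on the whole ball. Its coefficients of degree $a$ are consequently at most $C_\theta\,t\,r^{-a}$.

**(A5) Sublevel sets** (Carbery et al., 1999). If $|u^{(a)}|\ge1$ on an interval and $a\ge1$, then the subset where $|u|\le t$ has length at most $C_at^{1/a}$.

**(A6) Uniform frequencies** (Vapnik and Chervonenkis, 1971). Sets defined by one polynomial inequality of bounded degree in $\mathbb R^m$ have bounded VC dimension. Given $n'$ i.i.d. points and $\theta>0$, the empirical frequencies of all these sets are within $\theta$ of their probabilities, except with probability $C_\theta e^{-c_\theta n'}$.

**(A7) Fano's method** (Tsybakov, 2009, Chapter 2). For $K\ge8$, there is a code $\mathcal T\subset\{0,1\}^K$ with $|\mathcal T|\ge2^{K/8}$ and pairwise Hamming distances at least $K/8$. Let $\omega$ be uniform on $\mathcal T$, and let $Q$ be any probability measure. A test based on $n$ draws from $\mu_\omega$ identifies $\omega$ with probability at most
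$$\frac{n\max_\omega\operatorname{KL}(\mu_\omega\|Q)+\log2}{\log|\mathcal T|}.$$

## Appendix B. Eigenpair Stability under Perturbations of the Metric and Density

On the disjoint union of the $M_j$, the operator $\Delta_{\mathcal M}$ corresponds to the forms
$$a(u,v):=\int p^2\langle du,dv\rangle_g\,d\mathrm{vol}_g,\qquad b(u,v):=\int p\,uv\,d\mathrm{vol}_g.$$
Here $p$ satisfies Assumption 3 but need not have total mass one. Given a measurable metric $\hat g$ and a measurable function $\hat p$, define $\hat a$ and $\hat b$ in the same way. Set
$$\zeta:=|\hat p-p|+|\hat g-g|_g,\qquad\delta_1:=\|\zeta\|_2,\qquad\delta_0:=\|\hat p-p\|_{H^{-1}}+\|\hat g-g\|_2+\|\zeta\|_\infty\delta_1.$$

**Proposition 12.** *Suppose that $\|\zeta\|_\infty$ is below a sufficiently small constant. Let $(\hat\lambda,\hat f)$ be an $\ell$-th eigenpair of $(\hat a,\hat b)$ with $\hat b(\hat f,\hat f)=1$. Then there is $f\in E_\ell$ with $b(f,f)=1$ such that*
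$$|\hat\lambda-\lambda_\ell|+\|\hat f-f\|_2\le C\delta_0\le C\delta_1,\qquad\|\hat f-f\|_{H^1}\le C\delta_1.$$

*Proof.* The definitions give $\delta_1^2\le C\delta_0\le C\delta_1$. The two pairs of quadratic forms agree up to factors $1+O(\|\zeta\|_\infty)$. By the min–max principle, $|\hat\lambda-\lambda_\ell|\le\gamma/2$.

By (A3), there is a fixed $\ell'$ with $\lambda_{\ell'+1}\ge2\lambda_\ell+2$. Let $V$ be the span of the first $\ell'$ eigenfunctions, and let $V^\perp$ be its $b$-orthogonal complement in $H^1$. Then $E_\ell\subset V$. On $V$, the $L^2$ norm controls the $C^1$ norm and each $W^{2,a}$ norm with $a<\infty$.

For $\lambda\in\{\lambda_\ell,\hat\lambda\}$, put $\mathcal Q:=a-\lambda b$ and $\hat{\mathcal Q}:=\hat a-\lambda\hat b$. For $v\in V$ and $w\in V^\perp$, we have $\mathcal Q(v,w)=0$, and we claim that
$$\hat{\mathcal Q}(w,w)\ge c\|w\|_{H^1}^2,\tag{11}$$
$$|(\hat{\mathcal Q}-\mathcal Q)(v,\phi)|+|(\hat b-b)(v,\phi)|\le C\|v\|_2\min\big\{\delta_1\|\phi\|_{H^1},\ \delta_0\|\phi\|_{H^2}\big\}.\tag{12}$$
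Inequality (11) follows from $\mathcal Q(w,w)\ge a(w,w)/2$ and the smallness of $\zeta$. The first bound in (12) follows from $\|v\|_{C^1}\le C\|v\|_2$.

For the second, the integrand of $(\hat a-a)(v,\phi)$ equals
$$2p(\hat p-p)\langle\nabla v,\nabla\phi\rangle+O\big(\zeta^2+|\hat g-g|\big)|\nabla v||\nabla\phi|.$$
By the Sobolev inequality, $\nabla\phi$ lies in a Lebesgue space of exponent greater than $2$. Since $\nabla^2v$ lies in every $L^a$, Hölder's inequality gives $\|p\langle\nabla v,\nabla\phi\rangle\|_{H^1}\le C\|v\|_2\|\phi\|_{H^2}$. The first term is thus controlled by $\|\hat p-p\|_{H^{-1}}$, and the remainder by the other two terms of $\delta_0$. The form $\hat b-b$ is treated in the same way.

*Eigenvalue.* Take $\lambda=\lambda_\ell$. On the span of the first $\ell$ eigenfunctions, (12) gives $\hat{\mathcal Q}(v,v)\le C\delta_0\|v\|_2^2$. If instead $u=v+w$ is $b$-orthogonal to the first $\ell-1$ eigenfunctions, then $\mathcal Q(v,v)\ge0$, and
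$$\hat{\mathcal Q}(u,u)\ge-C\delta_0\|v\|_2^2-C\delta_1\|v\|_2\|w\|_{H^1}+c\|w\|_{H^1}^2\ge-C\delta_0\|u\|_2^2.$$
The min–max and max–min principles yield $|\hat\lambda-\lambda_\ell|\le C\delta_0$.

*Eigenfunction.* Take $\lambda=\hat\lambda$, and write $\hat f=v+w$ with $v\in V$ and $w\in V^\perp$. From $\hat{\mathcal Q}(\hat f,w)=0$, (11) and (12), we get $\|w\|_{H^1}\le C\delta_1$. Consequently, for every $\phi\in H^2$,
$$|\mathcal Q(\hat f,\phi)|=|(\hat{\mathcal Q}-\mathcal Q)(v+w,\phi)|\le C\big(\delta_0+\|\zeta\|_\infty\delta_1\big)\|\phi\|_{H^2}\le C\delta_0\|\phi\|_{H^2}.$$

Decompose $\hat f=f^0+u$, with $f^0\in E_\ell$ and $u$ $b$-orthogonal to $E_\ell$. On the complement of $E_\ell$, the spectrum is at distance at least $\gamma/2$ from $\hat\lambda$. So $\phi:=(\Delta_{\mathcal M}-\hat\lambda)^{-1}u$ satisfies $\|\phi\|_{H^2}\le C\|u\|_2$ and $\mathcal Q(\hat f,\phi)=b(u,u)$. This proves $\|u\|_2\le C\delta_0$. Since $u-w\in V$, we also get $\|u\|_{H^1}\le C\delta_1$.

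Finally, $\hat b(f^0,f^0)=1+O(\delta_0)$, and hence $b(f^0,f^0)=1+O(\delta_0)$ by (12). The function $f:=f^0/b(f^0,f^0)^{1/2}$ has the required properties. ∎
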